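\documentclass[11pt]{article}
\usepackage[left=1in,right=1in,top=0.9in,bottom=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mms}{\operatorname{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{1-out-of-$(r+\widetilde O(\sqrt r))$ Maximin-Share Allocations Always Exist\\
When Each Good Is Valued by at Most $r$ Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take any number of agents with nonnegative additive valuations, and suppose
that each good has positive value for at most $r\geq2$ of them.  We prove that
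a complete 1-out-of-$d$ maximin-share allocation always exists with
$d=r+O(\sqrt r\log^3r)$, and that one can fail to exist whenever
$d<r-1+2\sqrt{r-1}$.  For $r\leq4$ the threshold is exactly $2r-1$.  Thus four
agents need five bundles, but four agents per good need seven.  The upper
bound extends to a rounding theorem that loses no value: lotteries over
acceptable bundles can be replaced by disjoint acceptable bundles if each
agent uses each good with probability at most $\beta$ and each good has spare
capacity at least a constant times $\sqrt\beta\log^3(1/\beta)$.  This is
optimal up to the logarithmic factor.
\end{abstract}

\section{Introduction}

An agent's 1-out-of-$d$ maximin share is what she can guarantee by cutting the
goods into $d$ bundles and taking the worst one.  With $n\geq3$ additive
agents, the shares for $d=n$ cannot always be met together~\cite{KPW}.  The
ordinal maximin-share problem, which goes back to Budish~\cite{Budish}, asks
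how large $d$ has to be.

As a function of $n$, the answer is now fairly well understood.  The bounds
$\lfloor3n/2\rfloor$~\cite{HSS} and $4\lceil n/3\rceil$~\cite{AGST} were
followed by $n+O(\sqrt{n\log n})$, due to Ezra and Garbuz~\cite{EG}, and
$n+O(\log^2n)$, due to Feige and Grinberg~\cite{FG}.  Farhat showed that
$n+O(1)$ is impossible~\cite{Farhat}.  For four agents, Schwerdtfeger proved
that the exact answer is five~\cite{Schwerdtfeger}.

These guarantees charge an agent for every other participant, including those
who want none of her goods.  In a large market they can be empty, since an
agent who values fewer than $d$ goods has 1-out-of-$d$ share zero.  It is
therefore natural to ask whether only actual competition matters.  Does the
four-agent theorem survive if there are many agents, but at most four of them
value any one good?  With at most $r$ agents per good, is a denominator close
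to $r$ enough?  The case $r=2$ is the multigraph model, in which Christodoulou
and Mastrakoulis showed that denominator three suffices~\cite{CM}.  Standard
matching-based rounding~\cite{BD,BCKM} extends this to $2r-1$.  We know of no
better earlier bound that is independent of $n$.

We show that the optimal denominator is $r+r^{1/2+o(1)}$.  So the factor two
can be removed, whatever the numbers of agents and goods.  On the other hand,
the excess over $r$ is polynomial, and the polylogarithmic bound of Feige and
Grinberg has no local analogue.  The four-agent theorem does not localize
either: for $r=4$ the exact denominator is seven.

The upper bound extends to a statement about the configuration LP of max-min
allocation.  That LP has integrality gap $\Omega(\sqrt n)$ in
general~\cite{BS}.  We prove that, for additive agents, a solution with small
marginals and a little spare capacity on each good can be rounded with no loss
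of value.  Individual goods need not have small value.  As a consequence, the
AnyPrice-share theorem of Ezra and Garbuz~\cite{EG}, which assumes slack in
the sum of \emph{all} entitlements, needs slack only among the agents who
value each good, at the cost of logarithmic factors.

The main obstacle is that the reduction to a common ranking, used
in~\cite{HSS,EG,FG,Schwerdtfeger}, is unavailable: after that reduction
everybody competes for the same top goods.  We keep a separate ranking for
each agent.  She discards a small part of her lottery, draws a bundle from the
rest, and may exchange any drawn good for a better one.  The discarded part is
chosen so that the capacity it frees pays for the variance of what remains.
For her first $r^2$ goods we verify Hall's condition by describing each
possible obstruction at a sequence of precisions.  Her other goods may be
arbitrarily numerous, and a priority rule limits the dependence they create.
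One application of the Lov\'asz Local Lemma combines the two parts.

Several ingredients are borrowed.  Discarding the bundles that meet the top
goods, splitting a ranking into a head and a tail, and paying for the rounding
of the tail with one extra good all appear in~\cite{EG}.  The use of several
precisions is a form of chaining~\cite{Ossiander}.  The Local Lemma was
applied to max-min allocation by Feige~\cite{Feige}, and across several size
scales by Bamas, Garg, and Rohwedder~\cite{BGR}.  Those two arguments lose a
multiplicative factor in value.

\section{Model}

An instance consists of a set $N$ of $n\geq1$ agents, a finite set $M$ of
goods, and a nonnegative additive valuation $v_i$ for each $i\in N$.  For a
positive integer $d$, put
\[
  \mms_i^d(M)=\max_{(P_1,\ldots,P_d)}\ \min_{1\leq j\leq d}v_i(P_j),
\]
where the maximum ranges over partitions of $M$ into $d$ possibly empty cells.
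A maximizing partition is a \emph{witness}.  An allocation is a partition
$(A_i)_{i\in N}$ of $M$, and it is a 1-out-of-$d$ MMS allocation if
$v_i(A_i)\geq\mms_i^d(M)$ for all $i$.  It is always enough to find disjoint
bundles, because leftover goods can be handed out arbitrarily.

The \emph{degree} of an instance is the largest number of agents who value a
single good positively.  Let $D(r)$ be the least $d$ such that every instance
of degree at most $r$ has a 1-out-of-$d$ MMS allocation.  Shares weakly
decrease in $d$, so the guarantee holds precisely for $d\geq D(r)$.
Logarithms are natural unless a base is shown.

\begin{theorem}[Ordinal MMS under bounded competition]\label{thm:main}
There is an absolute constant $C$ such that, for every integer $r\geq2$,
\[
  r-1+\bigl\lceil2\sqrt{r-1}\,\bigr\rceil
  \ \leq\ D(r)\ \leq\
  \min\bigl\{2r-1,\ r+C\sqrt r\log^3r\bigr\}.
\]
\end{theorem}

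\begin{theorem}[Rounding without loss]\label{thm:rounding}
There is an absolute constant $C'$ with the following property.  Let
$0<\beta\leq1/2$.  Suppose that each agent $i$ has a nonnegative additive
valuation $v_i$, a target $t_i$, and a random bundle $R_i$ with
$v_i(R_i)\geq t_i$ in every outcome.  If every good $g$ satisfies
\[
  \max_{i\in N}\Pr[g\in R_i]\leq\beta
  \qquad\text{and}\qquad
  \sum_{i\in N}\Pr[g\in R_i]\leq1-C'\sqrt\beta\log^3(1/\beta),
\]
then some allocation has $v_i(A_i)\geq t_i$ for every $i$.  For each fixed
$c<2$, the statement with $1-c\sqrt\beta$ as the bound on the sum is false for
arbitrarily small $\beta$.
\end{theorem}

\section{Proof}

We first formulate a rounding statement from which both asymptotic upper
bounds follow.  Its proof consists of a single-agent trimming lemma and two
lemmas that resolve the competition for high-ranked and low-ranked goods.  The
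lower bound, in Section~\ref{sec:lower}, can be read independently.

\subsection{Lists, claims, and prefix rounding}

A \emph{list} for agent $i$ is a sequence of distinct goods in nonincreasing
order of $v_i$.  A \emph{claim} is a nonnegative vector $x$ indexed by her
list and extended by zero elsewhere.  We write $x(S)=\sum_{g\in S}x(g)$ and
$v_i(x)=\sum_gx(g)v_i(g)$, and we let $x[u]$ be the sum of the first $u$
entries.  A claim $x$ \emph{dominates} $x'$ if $x[u]\geq x'[u]$ for all $u$.
Summation by parts then gives $v_i(x)\geq v_i(x')$.  Given one claim $x_i$ per
agent, the \emph{load} of $g$ is $\sum_ix_i(g)$.

The following lemma is standard; compare~\cite{BD,BCKM}.

\begin{lemma}[Prefix rounding]\label{lem:prefix}
Let $k$ be a positive integer, and let $(x_i)$ be claims with entries at most
one and loads at most $k$.  There are subsets $A_i$ of the lists such that
each good lies in at most $k$ of them and, for every $u$, the set $A_i$
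contains at least $\lfloor x_i[u]\rfloor$ of the first $u$ goods on $i$'s list.
\end{lemma}

\begin{proof}
Join a source to each good by an arc of capacity $k$.  Join the $u$th good on
$i$'s list to a node $(i,u)$ by an arc of capacity one.  From $(i,u)$ draw an
arc with lower bound $\lfloor x_i[u]\rfloor$ to $(i,u+1)$, or to the sink if
$u$ is the last position.  The claims define a feasible flow, so there is an
integral feasible flow.  Let $A_i$ consist of the goods that send flow to
$i$'s nodes.
\end{proof}

\begin{lemma}[The matching bound]\label{lem:easy}
$D(r)\leq2r-1$.
\end{lemma}

\begin{proof}
Each agent lists her positively valued goods $g_1,g_2,\ldots$ and claims $1/r$
of each.  Lemma~\ref{lem:prefix} with $k=1$ gives disjoint bundles with
\[
  v_i(A_i)\geq v_i(g_r)+v_i(g_{2r})+\cdots
  \geq\frac1r\,v_i(\{g_r,g_{r+1},\ldots\}).
\]
At least $r$ of her $2r-1$ witness cells avoid $g_1,\ldots,g_{r-1}$, so the
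right-hand side is at least her share.
\end{proof}

Until the end of Section~\ref{sec:completion}, $r$ is an integer exceeding a
sufficiently large absolute constant.  Set
\begin{gather*}
  T=r^2,\qquad L=\lceil\log_2T\rceil+2,\qquad
  \eps=\frac{L^2}{\sqrt r},\qquad W=8\bigl\lceil120L\sqrt r\,\bigr\rceil,\\
  \delta=\frac1{r(1+6L\eps)},\qquad d_r=\frac1\delta+16WL(L+2).
\end{gather*}
Then $d_r\leq r+C_0\sqrt r\log^3r$ for an absolute constant $C_0$, and
\begin{equation}\label{eq:parameters}
  \eps W\geq960L^3,\qquad L\geq1+\log T,\qquad 2^L>T.
\end{equation}

\begin{proposition}[Rounding random claims]\label{prop:core}
Suppose that every good is on at most $r$ lists.  Suppose also that each agent
$i$ has a random integer-valued claim $X_i$, taking finitely many values, with
$v_i(X_i)\geq t_i$ always and $\E X_i(g)\leq1/d_r$ for all $g$.  Then some
allocation has $v_i(A_i)\geq t_i$ for every $i$.
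\end{proposition}

We work under these hypotheses in the next three subsections.  The first $T$
goods of a list form its \emph{head}, and the remaining goods form its
\emph{tail}.  A list of at most $T$ goods is all head.

\subsection{Trimming one agent's lottery}

In this subsection the agent is fixed and we omit her index.  The lemma
replaces her random claim by three kinds of requests.  Its essential feature
is the last term of~\eqref{eq:mean}, a reserve that decays only harmonically
along each block.

\begin{lemma}[Trimming]\label{lem:trim}
There are fixed disjoint intervals $B_0,\ldots,B_{L-1}$ of the head, called
blocks and possibly empty, and fixed numbers $p(g)\in[0,\delta]$ for the goods
of the head, with the following property.  One can jointly draw claims $x_a$
supported on $B_a$, a claim $z$ supported on the head, and a number $y\geq0$
so that:
\begin{enumerate}
\item In every outcome, $z+\sum_ax_a$ dominates an integer-valued claim $H$
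  supported on the head with $v(H)+y\,v(\mathrm{tail})\geq t$.
\item The claim $x_a$ has total at most $m_a=2^{a+1}$ and vanishes on the
  first $Wm_a$ goods of $B_a$.  If $g$ is the $u$th good of $B_a$, then
  \begin{equation}\label{eq:mean}
    \E x_a(g)\leq\delta-\frac{p(g)}2
      -\frac\delta2\min\Bigl\{1,\frac{Wm_a}u\Bigr\}.
  \end{equation}
\item Every good $g$ of the head has $z(g)\leq1/W$ and $\E z(g)\leq p(g)/4$.
\item $\E e^{Wy}\leq e^{W\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=16WL/d_r$.  We discard $L+2$ events of probability $q$, using auxiliary
randomness to split atoms where necessary.

Regard $X$ as a multiset of units, numbered $1,2,\ldots$ in list order.  For
$0\leq a\leq L$, let $\phi_a$ be the list position of unit number $2^a$, with
$\phi_a=\infty$ if there is no such unit.  Let $\tau_a$ be the least
$u\in\{1,2,\ldots,\infty\}$ with $\Pr[\phi_a\leq u]\geq q$.  Choose an event
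$E_a$ of probability $q$ such that
\[
  \{\phi_a<\tau_a\}\subseteq E_a\subseteq\{\phi_a\leq\tau_a\}.
\]
We have $\tau_0\leq\cdots\leq\tau_L$.  Moreover $\tau_L>T$, since otherwise
the expected number of units in the head would be at least $q2^L>T/d_r$.  Let
$B_a$ consist of the goods of the head whose positions lie in
$[\tau_a,\tau_{a+1})$.

Let $H$ be the restriction of $X$ to the head.  Put
$y=v(X-H)/v(\mathrm{tail})$, or $y=0$ if the tail has value zero.  Then
$v(H)+y\,v(\mathrm{tail})\geq t$ and $\E y\leq1/d_r$.  Choose an event $E_*$
of probability $q$ and a number $y_*\geq0$ such that $y\geq y_*$ on $E_*$ and
$y\leq y_*$ off $E_*$.

Finally choose an event $G$, disjoint from $E_0,\ldots,E_L,E_*$, of
probability exactly $1-(L+2)q=1/(\delta d_r)$.  The draw in the lemma is made
conditionally on $G$.  On $G$, every unit of $H$ lies in a block, and $B_a$
holds fewer than $m_a$ units.

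We next collect the capacity freed by $E_a$.  Suppose that $B_a$ is nonempty.
Let $Y_a(g)$ count the units at $g$ whose numbers lie in $(2^{a-1},2^a]$, and
set
\[
  p_a(g)=\frac{\E[\mathbf 1_{E_a}Y_a(g)]}{\Pr[G]}.
\]
This vector is supported on positions at most $\tau_a$, and its total $|p_a|$
satisfies
\begin{equation}\label{eq:pool}
  |p_a|\geq\frac{q2^{a-1}}{\Pr[G]}=4\delta WLm_a.
\end{equation}
Let $p=\sum_ap_a$, summing over nonempty blocks.  Different values of $a$
count different units, and each $E_a$ is disjoint from $G$.  Therefore
\begin{equation}\label{eq:budget}
  p(g)+\E[X(g)\mid G]\leq\frac{\E X(g)}{\Pr[G]}\leq\delta.
\end{equation}

For the $u$th good $g$ of $B_a$, put $\rho=\min\{1,Wm_a/u\}$ and
$x_a(g)=(1-\rho)X(g)$.  Let $\mu_a=X(B_a)-x_a(B_a)$ be the mass removed from
the block, and define
\[
  z=\sum_a\mu_a\frac{p_a}{|p_a|}.
\]
Mass has moved only to weakly earlier positions, which proves property~1.
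By~\eqref{eq:budget}, we have $\E[x_a(g)\mid G]\leq(1-\rho)(\delta-p(g)/2)$.
Since $\delta-p(g)/2\geq\delta/2$, property~2 follows.

On $G$ we have $\mu_a\leq m_a$, so~\eqref{eq:pool} gives
$z(g)\leq p(g)/(4\delta WL)\leq1/W$.  Also
\[
  \E[\mu_a\mid G]\leq\delta Wm_a(1+\log T)\leq|p_a|/4.
\]
This proves property~3.

For property~4, note that $qy_*\leq1/d_r$ and $qd_r\geq W$.  Hence
$Wy_*\leq1$ and
\[
  \E[y\mid G]\leq\frac{1/d_r-qy_*}{\Pr[G]}\leq\delta(1-Wy_*).
\]
Using $e^s\leq1+s+s^2$ on $[0,1]$, we conclude that
\[
  \E[e^{Wy}\mid G]\leq1+W\delta(1-Wy_*)(1+Wy_*)\leq e^{W\delta}.\qedhere
\]
\end{proof}

\subsection{Competition for the heads}

From now on the agents make the draws of Lemma~\ref{lem:trim} independently.
We denote agent $i$'s objects by $B_{ia},p_i,x_{ia},z_i,y_i,H_i$.

We use two standard tools~\cite{AS}.  First, if $Y$ is a sum of independent
variables with values in $[0,m]$, then
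\begin{equation}\label{eq:chernoff}
  \Pr[Y>(1+\theta)\E Y+\lambda]\leq e^{-\theta\lambda/m}
  \qquad(0<\theta\leq1,\ \lambda\geq0).
\end{equation}
This is Markov's inequality applied to
$\E e^{\theta Y/m}\leq e^{\theta(1+\theta)\E Y/m}$.

Second, consider a finite family of bad events, in which each event $E$ is
determined by the draws of a nonempty set $I(E)$ of agents.  Put
$\gamma=r^{-11}$ and $\omega(E)=\Pr[E]\,e^{\gamma|I(E)|}$.  The \emph{weight}
of the family is
\[
  \max_{i\in N}\sum_{E:\,i\in I(E)}\omega(E).
\]
If the weight is at most $\gamma/2$, then some outcome avoids every bad event.
Indeed, the product of $1-\omega(E')$ over the events $E'$ that share an agent
with $E$ is at least $e^{-\gamma|I(E)|}$.  So $\Pr[E]$ is at most $\omega(E)$
times this product, which is the hypothesis of the asymmetric Local Lemma.
Call a family \emph{light} if its weight is at most $r^{-13}$.  Any $L+2$
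light families can then be avoided simultaneously.

\begin{lemma}[Block lemma]\label{lem:block}
For each $a\in\{0,\ldots,L-1\}$ there is a light family of events such that,
when none of them occurs, there are claims $x'_{ia}$ that are supported on
$B_{ia}$, dominate $x_{ia}$, and put on each good $g$ a load of at most
\[
  \kappa(g)=\eps+\sum_{i:\,g\in B_{ia}}\Bigl(\delta-\frac{p_i(g)}2\Bigr).
\]
\end{lemma}

\begin{proof}
Write $B_i,x_i,m$ for $B_{ia},x_{ia},m_a$.  A \emph{prefix} is a nonempty
initial segment of some $B_i$.  Allow the mass $x_i(g)$ to be sent to $g$ or
to earlier goods of $B_i$.  By the max-flow min-cut theorem, it suffices to
prove that every set $Z$ of goods satisfies
\begin{equation}\label{eq:hall}
  \sum_ix_i(P_i)\leq\kappa(Z),
\end{equation}
where $P_i$ is the longest initial segment of $B_i$ contained in $Z$.

If $Wm\geq T$, all the claims vanish.  Otherwise put $\ell_0=Wm/8$, an
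integer, and call the numbers $\ell_0,2\ell_0,4\ell_0,\ldots$ that do not
exceed $T$ the \emph{scales}.  There are fewer than $L$ scales.  For a set $U$
of goods, let $F_i(U,h)$ consist of the first $h$ goods of $B_i\setminus U$,
or of all of them if there are fewer than $h$.

\medskip\noindent\emph{The bad events.}
Let $\cP$ be a family of prefixes with union $U$.  We define two kinds of
\emph{tests} on $\cP$.  An ordinary test is specified by a scale $\ell$ and a
subfamily of $\cP$, with union $U'$.  It has
\[
  J_i=F_i(U',2\ell)\cap U,\qquad\theta=\frac{\ell_0}{4L\ell}.
\]
The final test has $\ell=\ell_0$ and $\theta=1/2$, and its set $J_i$ consists
of the goods of $F_i(U,\ell_0)$ that are not among the first $8\ell_0$ goods
of $B_i$.  A test of either kind \emph{passes} if
\begin{equation}\label{eq:test}
  \sum_ix_i(J_i)\leq(1+\theta)\sum_i\E x_i(J_i)+\frac{\eps\ell|\cP|}L.
\end{equation}
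In both cases $\theta\ell\geq\ell_0/(4L)$.  By~\eqref{eq:chernoff}
and~\eqref{eq:parameters}, a test with $|\cP|=k$ fails with probability at most
\[
  \exp\Bigl(-\frac{\eps Wk}{32L^2}\Bigr)\leq r^{-30k}.
\]

Call two prefixes adjacent if some block $B_i$ meets both.  In either kind of
test, $J_i$ depends only on the members of $\cP$ that meet $B_i$, and it is
empty if there are none.  Those members lie in one connected component of
$\cP$.  Hence~\eqref{eq:test} is the sum of the corresponding inequalities for
the components.  We take as bad events the failures of tests on nonempty
connected families.  If none occurs, then every test passes.

A test on $k$ prefixes is determined by the at most $kTr$ agents whose blocks
meet $U$, and $\gamma kTr\leq k$.  A block meets at most $Tr$ blocks, and so
at most $T^2r=r^5$ prefixes.  Thus a prefix has at most $r^8$ neighbors.  A
connected family of size $k$ is the vertex set of a walk of length $2(k-1)$
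starting at any chosen member, and it carries at most $L2^k$ tests.  The weight
of the bad events is therefore at most
\[
  \sum_{k\geq1}r^5\,r^{16(k-1)}\,L2^k\,e^k\,r^{-30k}\leq r^{-13}.
\]

\medskip\noindent\emph{Describing an obstruction.}
Assume that all tests pass, and fix $Z$.  We build families $\cP_\ell$ with
unions $U_\ell\subseteq Z$, going from the largest scale to the smallest.
Start with $\cP_{2\ell}$, understood to be empty when $\ell$ is the largest
scale.  While some $P_i$ has at least $\ell$ goods outside the current union,
add it to the family.  The result is $\cP_\ell$.  Every member contributed at
least $\ell$ new goods when it was added, so
\begin{equation}\label{eq:cover}
  \ell|\cP_\ell|\leq|Z|,
  \qquad |P_i\setminus U_\ell|<\ell\quad\text{for all }i.
\end{equation}
The second inequality also holds at twice the largest scale, which exceeds $T$.

Let $J_i^\ell$ be the sets of the ordinary test on $\cP_\ell$ with scale
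$\ell$ and subfamily $\cP_{2\ell}$.  Let $J_i^*$ be the sets of the final test
on $\cP_{\ell_0}$.  Since $J_i^\ell\subseteq U_\ell\setminus U_{2\ell}$, the
sets $J_i^\ell$ for fixed $i$ are disjoint subsets of $Z\cap B_i$.  Because
$P_i$ is an initial segment, \eqref{eq:cover} gives
\[
  P_i\cap(U_\ell\setminus U_{2\ell})\subseteq J_i^\ell,
  \qquad P_i\setminus U_{\ell_0}\subseteq F_i(U_{\ell_0},\ell_0).
\]
The claim $x_i$ vanishes on the first $8\ell_0$ goods of $B_i$.  Consequently
\begin{equation}\label{eq:chain}
  x_i(P_i)\leq x_i(J_i^*)+\sum_\ell x_i(J_i^\ell).
\end{equation}

\medskip\noindent\emph{Paying for the errors.}
Give the $u$th good of $B_i$ the reserve $(\delta/2)\min\{1,8\ell_0/u\}$,
as in~\eqref{eq:mean}.  Let $\sigma_i$ be the total reserve of $Z\cap B_i$.
We claim that
\begin{equation}\label{eq:reserve}
  \frac{\ell_0}{4L\ell}\,\E x_i(J_i^\ell)\leq\frac{\sigma_i}{2L}
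  \quad\text{for every scale }\ell,
  \qquad
  \frac32\,\E x_i(J_i^*)\leq\frac{\sigma_i}2.
\end{equation}

For the first inequality, suppose that $J=J_i^\ell$ is nonempty.  Let $u$ be
the position in $B_i$ of its last good, and let $h$ be the number of goods of
$U_{2\ell}$ among the first $u$ goods of $B_i$.  Then $u\leq h+2\ell$, and at
least $h+|J|$ of these $u$ goods lie in $Z$.  As $|J|\leq2\ell$, we have
$(h+|J|)/u\geq|J|/(2\ell)$.  Hence
\[
  \sigma_i\geq\frac\delta2(h+|J|)\min\Bigl\{1,\frac{8\ell_0}u\Bigr\}
  \geq\frac{\delta|J|}2\min\Bigl\{1,\frac{4\ell_0}\ell\Bigr\}
  \geq\frac{\delta|J|\ell_0}{2\ell}.
\]
Together with $\E x_i(J)\leq\delta|J|$, this is the first inequality.  For the
second, suppose that $J_i^*$ is nonempty.  Then at least $7\ell_0$ of the
first $8\ell_0$ goods of $B_i$ lie in $U_{\ell_0}$.  So
$\sigma_i\geq7\delta\ell_0/2$, whereas $\E x_i(J_i^*)\leq\delta\ell_0$.  This
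proves~\eqref{eq:reserve}.

Now sum~\eqref{eq:chain} over $i$ and apply~\eqref{eq:test} to each of the at
most $L$ tests.  By~\eqref{eq:cover}, \eqref{eq:reserve}, and
then~\eqref{eq:mean},
\[
  \sum_ix_i(P_i)
  \leq\sum_i\bigl(\E x_i(Z\cap B_i)+\sigma_i\bigr)+\eps|Z|
  \leq\kappa(Z).
\]
This is~\eqref{eq:hall}.
\end{proof}

\subsection{Competition for the tails}

A tail can meet the lists of arbitrarily many agents, so one bad event per
good would be too many.  We allow some goods to be overloaded and show that
each agent loses little on them.

Only agents whose tails have positive value take part in this subsection.  For
such an agent, put $\nu_i(g)=v_i(g)/v_i(\mathrm{tail})$ on her tail and
$\nu_i(g)=0$ elsewhere.  For each good $g$, queue the $n(g)\leq r$ agents with
$\nu_i(g)>0$ in nonincreasing order of $\nu_i(g)$, breaking ties in a fixed
way.  An agent $i$ in this queue \emph{keeps} $g$ if the sum of $y_j$ over the
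queue, up to and including her, is at most $\delta n(g)+\eps$.  Otherwise she
\emph{loses} it.  Thus
\begin{equation}\label{eq:keep}
  \sum_{i\text{ keeps }g}y_i\leq\delta n(g)+\eps.
\end{equation}
Let $f_i$ be the sum of $\nu_i(g)$ over the goods that $i$ loses.

\begin{lemma}[Tail lemma]\label{lem:tail}
There is a light family of events such that, when none of them occurs,
$f_i\leq4/r$ for every $i$.
\end{lemma}

\begin{proof}
By property~4 of Lemma~\ref{lem:trim} and Markov's inequality, the sum over
the whole queue of $g$ exceeds $\delta n(g)+\eps$ with probability at most
$e^{-\eps W}$.  Hence $\E f_i\leq e^{-\eps W}\leq r^{-960}$.

The draw of $j$ can affect whether $i$ loses $g$ only if
$\nu_j(g)\geq\nu_i(g)$.  Changing that draw therefore changes $f_i$ by at most
\[
  c_{ij}=\sum_g\min\{\nu_i(g),\nu_j(g)\}.
\]
These bounds are symmetric, which is the purpose of the queue order, and
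$\sum_jc_{ij}\leq r$.

For $s\geq0$, put $\alpha_s=2^{-s}r^{-10}$ and
$I_{is}=\{j:c_{ij}\geq\alpha_s\}$.  This set contains $i$ and has size
$n_{is}\leq r/\alpha_s$.  By symmetry, for fixed $s$ each agent belongs to at
most $r/\alpha_s$ of these sets.  Let $f_{is}$ be the conditional expectation
of $f_i$ given the draws of $I_{is}$.  We stop at the first $s$ for which
$\alpha_s$ is at most every positive $c_{ij}$; at that point $f_{is}=f_i$.
The bad events are
\[
  f_{i0}>\frac1r
  \qquad\text{and}\qquad
  f_{is}-f_{i,s-1}>\frac{\alpha_sn_{is}}{r^2}+2\sqrt{\alpha_s}
  \quad(s\geq1).
\]
The event with indices $i,s$ is determined by $I_{is}$.  Summing geometric
series gives $\sum_s\alpha_sn_{is}\leq2\sum_jc_{ij}\leq2r$.  So if no bad event
occurs, then $f_i\leq1/r+2/r+5r^{-5}\leq4/r$.

An event with $s=0$ has probability at most $r^{-959}$, and
$\gamma n_{i0}\leq1$.  Now let $s\geq1$ and fix the draws of $I_{i,s-1}$.
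Then $f_{is}$ has mean $f_{i,s-1}$ and depends on at most $n_{is}$ further
independent draws, each of which changes it by at most $2\alpha_s$.  Its
deviation is never more than $2\alpha_sn_{is}$, so the event is empty unless
$n_{is}\geq\alpha_s^{-1/2}=2^{s/2}r^5$.  McDiarmid's inequality~\cite{McD}
bounds the probability of an upward deviation $\lambda$ by
$\exp(-2\lambda^2/(4\alpha_s^2n_{is}))$.  The event $E$ thus has probability
at most $\exp(-n_{is}/(2r^4))$, and, if it is nonempty,
\[
  \omega(E)\leq\exp\Bigl(-\frac{n_{is}}{4r^4}\Bigr)\leq\exp(-2^{s/2}r/4).
\]
The weight of the family is at most
\[
  e\,r^{11}r^{-959}+\sum_{s\geq1}2^sr^{11}\exp(-2^{s/2}r/4),
\]
which is below $r^{-13}$ for large $r$.
\end{proof}

\subsection{Completion of the upper bounds}\label{sec:completion}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
For each good $g$ that lies in some head, add the bad event
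\[
  \sum_iz_i(g)>\eps+\frac12\sum_ip_i(g),
\]
where both sums range over the agents whose heads contain $g$.  By property~3
of Lemma~\ref{lem:trim} and~\eqref{eq:chernoff} with $\theta=1$, its
probability is at most $e^{-\eps W}$.  It involves at most $r$ agents, and an
agent is involved in at most $T$ such events.  This family is therefore light.
Fix an outcome that avoids it, the $L$ families of Lemma~\ref{lem:block}, and
the family of Lemma~\ref{lem:tail}.

Agent $i$ claims $z_i+\sum_ax'_{ia}$.  If her tail has positive value, she
adds $1/T$ on each good of her head, and she adds the claim $w_i$ that puts
$y_i/(1-4/r)$ on each tail good she keeps.  Otherwise set $w_i=0$.  In both
cases $v_i(w_i)\geq y_iv_i(\mathrm{tail})$, by Lemma~\ref{lem:tail}.

Suppose that $g$ lies in $h(g)$ heads, so that $h(g)+n(g)\leq r$.  Each agent's
blocks are disjoint.  The claims $z_i$ and $x'_{ia}$ therefore put a load of
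at most $\delta h(g)+(L+1)\eps$ on $g$, and the additions on the heads
contribute at most $r/T=1/r$.  With~\eqref{eq:keep}, the total load is at most
\[
  \frac{\delta r+(L+2)\eps+1/r}{1-4/r}.
\]
For large $r$ we have $\delta r=1/(1+6L\eps)\leq1-3L\eps$, so this is at most
one.

Lemma~\ref{lem:prefix} with $k=1$ now gives disjoint bundles $A_i$.  The
indicator of $A_i$ dominates $H_i+w_i$.  Indeed, the prefix sums of $H_i$ are
integers and so survive rounding down.  A prefix that meets the support of
$w_i$ contains the whole head, where the added mass of one covers the rounding
loss.  Hence
\[
  v_i(A_i)\geq v_i(H_i)+y_iv_i(\mathrm{tail})\geq t_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $r$ be large and $d=\lceil d_r\rceil$.  Each agent lists her positively
valued goods.  Let $X_i$ be the indicator, on her list, of a uniformly random
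cell of her $d$-cell witness.  Proposition~\ref{prop:core} applies with
$t_i=\mms_i^d(M)$, so $D(r)\leq\lceil d_r\rceil$.  Lemma~\ref{lem:easy} gives
the bound $2r-1$, and it covers the finitely many remaining $r$ once $C$ is
large enough.
\end{proof}

\begin{proof}[Proof of the existence statement in Theorem~\ref{thm:rounding}]
By enlarging $C'$, we may assume that $\beta$ is below any prescribed absolute
constant, since otherwise the bound on the sum is negative.  Put
\[
  k=\lfloor1/\beta\rfloor,\qquad
  r=\bigl\lfloor k-1-C_0\sqrt k\log^3k\bigr\rfloor.
\]
Then $r$ is large and $d_r\leq k-1$.  Let each agent rank all of $M$ by value
and claim $x_i(g)=k\Pr[g\in R_i]\leq1$.  If $C'$ is large enough, every load is
at most $r$.  Lemma~\ref{lem:prefix} gives sets $S_i$, at most $r$ of which
contain any one good.  We use these sets, in the same order, as the lists.

Draw $R_i$.  For each of its goods, say of rank $u$ in the full ranking,
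choose a uniform point $\xi$ in the interval $(x_i[u-1],x_i[u])$.  Any interval
of length one receives at most $1/k$ points in expectation.  Condition on
there being no point below one, an event of probability at least $1-1/k$.
Replace each good of $R_i$ by the $\lfloor\xi\rfloor$th good of $S_i$.  Since
$1\leq\lfloor\xi\rfloor\leq\lfloor x_i[u]\rfloor$, the replacement exists and
has rank at most $u$.  Counting replacements with multiplicity gives an
integer-valued claim $X_i$ with
\[
  v_i(X_i)\geq t_i,\qquad
  \E X_i(g)\leq\frac{1/k}{1-1/k}=\frac1{k-1}\leq\frac1{d_r}.
\]
Proposition~\ref{prop:core} completes the proof.
\end{proof}

\subsection{The lower bound and consequences}\label{sec:lower}

With only $r$ agents, the same $r-1$ rivals compete for all of an agent's
witness cells.  With degree $r$, every cell can have its own rivals.  The
construction exploits this repeatedly.

\begin{lemma}[Forcing construction]\label{lem:lower}
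Let $r\geq2$ and $d$ be integers with $r\leq d<r-1+2\sqrt{r-1}$.  Some
instance of degree at most $r$ has no 1-out-of-$d$ MMS allocation.
\end{lemma}

\begin{proof}
Every agent below has total value $d$ and a partition into $d$ cells of value
one, so her share is one.  All unspecified values are zero.

A \emph{$k$-gadget} is an instance of degree at most $r$ with a distinguished
agent, the root, and $k$ distinguished goods, the ports.  The root values each
port at one, and no other agent of the gadget values a port.  We require that
the root holds a port whenever all agents of the gadget receive disjoint
bundles of value at least one.  A single agent with $d$ ports is a $d$-gadget.

Given a $k$-gadget with $r\leq k\leq d$, we build a $(k-1)$-gadget.  Take a new
root with $k-1$ new ports and $d-k+1$ disjoint groups of $k$ further goods,
each good worth $1/k$ to her.  To each group attach $r-1$ copies of the
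$k$-gadget.  These copies have the group as their common set of ports and are
otherwise disjoint.  Each good of a group is then valued by exactly $r$ agents.

If everyone receives value at least one, the attached roots take at least
$r-1$ goods from every group.  The groups are then worth at most
\[
  \frac{(d-k+1)(k-r+1)}k=1+\frac{(d-k)(k-r+1)-(r-1)}k
\]
to the new root.  The numbers $d-k$ and $k-r+1$ are nonnegative and have sum
$d-r+1<2\sqrt{r-1}$, so their product is below $r-1$.  The displayed value is
thus below one, and the new root must hold a port.

By induction there is an $(r-1)$-gadget.  Take $r$ copies that share their
ports and are otherwise disjoint.  This instance has degree at most $r$, and
its $r$ roots cannot each hold one of the $r-1$ ports.
\end{proof}

Taking $d=r-2+\lceil2\sqrt{r-1}\,\rceil$ gives the lower bound in
Theorem~\ref{thm:main}.  In the same instance, let $R_i$ be the positively
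valued part of a uniformly random witness cell.  The marginals are at most
$\beta=1/d$, and their sum at each good is at most
$r/d=1-(2-o(1))\sqrt\beta$ as $r\to\infty$.  This proves the last sentence of
Theorem~\ref{thm:rounding}, and completes the proofs of both theorems.

\begin{corollary}[Complete characterization up to four agents per good]
\label{cor:four}
Let $r\in\{2,3,4\}$.  Every nonnegative additive instance of degree at most
$r$ has a complete 1-out-of-$d$ MMS allocation if and only if $d\geq2r-1$.
\end{corollary}

\begin{proof}
For $r=2,3,4$, the lower bound in Theorem~\ref{thm:main} equals $3,5,7$,
respectively.
\end{proof}

The \emph{AnyPrice share} of an agent with entitlement $b$ is the largest $t$
for which some lottery over bundles of value at least $t$ uses each good with
probability at most $b$~\cite{BEF}.

\begin{corollary}[Exact shares]\label{cor:exact}
Let the valuations be nonnegative and additive.
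\begin{enumerate}
\item If there are $n$ agents and every good is worthless to at least
  $C\sqrt n\log^3n$ of them, then an exact (1-out-of-$n$) MMS allocation exists.
\item Suppose that the entitlements satisfy $b_i\leq\beta\leq1/2$ and that
  $\sum_{i:\,v_i(g)>0}b_i\leq1-C'\sqrt\beta\log^3(1/\beta)$ for every good $g$.
  Then some allocation gives every agent her AnyPrice share.  No bound on
  $\sum_{i\in N}b_i$ is needed.
\end{enumerate}
\end{corollary}

\begin{proof}
In part~1, let $r$ be the degree.  The case $r\leq1$ is trivial.  Otherwise
$D(r)\leq r+C\sqrt n\log^3n\leq n$.  For part~2, delete the worthless goods
from each agent's lottery and apply Theorem~\ref{thm:rounding}.
\end{proof}

\section{Discussion}

To first order, the denominator needed for additive agents is the number of
agents who compete for a good, however large the population is.  The
second-order term separates the local problem from the global one.  It is
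$O(\log^2r)$ when there are only $r$ agents~\cite{FG}, and in that special case
our upper bound is the weaker one.  It is $r^{1/2+o(1)}$ when there are $r$
agents per good.  For $r=4$ the same separation appears as five
bundles~\cite{Schwerdtfeger} against seven.

A factor $O(\log^3r)$ remains between our bounds on $D(r)-r$.  It comes from
the $L$ blocks, the $L$ scales, the harmonic reserve, and the counting of
tests.  We have not optimized the constants, and the asymptotic bound improves
on $2r-1$ only for very large $r$.  The first undetermined value is
$D(5)\in\{8,9\}$.  We do not know whether $D(r)=r+(2+o(1))\sqrt r$, and we
make no claim about computing the allocations efficiently.

\begin{thebibliography}{99}\small

\bibitem{AGST} H.~Akrami, J.~Garg, E.~Sharma, and S.~Taki.
Improving approximation guarantees for maximin share. In \emph{EC}, 2024.

\bibitem{AS} N.~Alon and J.~H. Spencer.
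\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem{BEF} M.~Babaioff, T.~Ezra, and U.~Feige.
Fair-share allocations for agents with arbitrary entitlements.
In \emph{EC}, 2021.

\bibitem{BGR} \'E.~Bamas, P.~Garg, and L.~Rohwedder.
The submodular Santa Claus problem in the restricted assignment case.
In \emph{ICALP}, 2021.

\bibitem{BS} N.~Bansal and M.~Sviridenko.
The Santa Claus problem. In \emph{STOC}, 2006.

\bibitem{BD} I.~Bez\'akov\'a and V.~Dani.
Allocating indivisible goods. \emph{SIGecom Exchanges} 5(3), 2005.

\bibitem{Budish} E.~Budish.
The combinatorial assignment problem: Approximate competitive equilibrium from
equal incomes. \emph{Journal of Political Economy} 119(6), 2011.

\bibitem{BCKM} E.~Budish, Y.-K.~Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: Theory and applications.
\emph{American Economic Review} 103(2), 2013.

\bibitem{CM} G.~Christodoulou and S.~Mastrakoulis.
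Exact and approximate maximin share allocations in multi-graphs.
arXiv:2506.20317, 2025.

\bibitem{EG} T.~Ezra and T.~Garbuz.
Fair share allocations for almost all agents. arXiv:2609.33234, 2026.

\bibitem{Farhat} S.~Farhat.
Maximin shares can require arbitrarily many extra copies.
arXiv:2612.21395, 2026.

\bibitem{Feige} U.~Feige.
On allocations that maximize fairness. In \emph{SODA}, 2008.

\bibitem{FG} U.~Feige and V.~Grinberg.
Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.

\bibitem{HSS} H.~Hosseini, A.~Searns, and E.~Segal-Halevi.
Ordinal maximin share approximation for goods.
\emph{Journal of Artificial Intelligence Research} 74, 2022.

\bibitem{KPW} D.~Kurokawa, A.~D. Procaccia, and J.~Wang.
Fair enough: Guaranteeing approximate maximin shares.
\emph{Journal of the ACM} 65(2), 2018.

\bibitem{McD} C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

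\bibitem{Ossiander} M.~Ossiander.
A central limit theorem under metric entropy with $L_2$ bracketing.
\emph{Annals of Probability} 15(3), 1987.

\bibitem{Schwerdtfeger} C.~Schwerdtfeger.
1-out-of-5 maximin-share allocations always exist for four agents.
arXiv:2607.18139, 2026.

\end{thebibliography}

\end{document}
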